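# Learning Between-Layer Edges of Directed Acyclic Graphs Without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the nodes of a directed acyclic graph are split into $p$ exposures and $q$ outcomes, with the exposures first. Shojaie and Chen (2024) characterize the edges between the two layers through separating sets, under a faithfulness condition, and estimate them under a strong version of that condition. For linear structural equation models, we replace their criterion by a projection rule that needs neither condition, and we determine how accurately the edges can then be learned. The graph among the outcomes has in-degree at most $d$, and its parameters are adversarial, subject only to norm bounds. The between-layer weights are independent with bounded densities. When $p$ and $q>d$ are at most polynomial in the sample size $n$, the minimax probability of misclassifying an exposure–outcome pair is of exact order
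$$\min_{0\le t\le d}\Big(q^{\,d-t}\sqrt{\log n/n}\Big)^{1/3^t}.$$
For $q\ge n^{1/3}$ this is $(\log n/n)^{1/(2\cdot 3^d)}$. The projection rule attains this rate in polynomial time for fixed $d$, and it is uniformly consistent whenever $\log(p+q)=o(n)$.

## 1 Introduction

Directed acyclic graphs (DAGs) describe which variables of a system act directly on which others. How hard they are to learn depends on what is known about the order of the variables. With a complete ordering, the task is variable selection (Shojaie and Michailidis, 2010). With no ordering, one usually searches for conditional independences, as in the PC algorithm (Spirtes et al., 2000; Kalisch and Bühlmann, 2007).

Shojaie and Chen (2024), henceforth SC, study the case in between, in which a layer of exposures is known to precede a layer of outcomes. Their main result (SC, Theorem 3.5) says that a between-layer edge is absent exactly when a separating set can be found in a conditional Markov blanket. It assumes *layering-adjacency-faithfulness*. Its sample version (SC, Theorem 4.4) also requires all nonzero between-layer partial correlations to exceed the noise level.

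Such a requirement is not merely technical. Faithfulness alone does not give uniform consistency (Robins et al., 2003), and strong faithfulness excludes much of the parameter space (Uhler et al., 2013). Weaker population conditions are available (Ramsey et al., 2006; Raskutti and Uhler, 2018), as are algorithms with fewer tests (Mokhtarian et al., 2021; Franquesa Monés et al., 2026). Finite-sample alternatives impose other conditions on the whole graph, such as a beta-min condition for every ordering (van de Geer and Bühlmann, 2013) or $k$-triangle-faithfulness (Spirtes and Zhang, 2014). Minimax results cover equal error variances (Gao et al., 2022) and poly-forests under a form of strong faithfulness (Gao et al., 2025).

An exposure can also be viewed as a mean-shift intervention with unknown targets. Squires et al. (2020) and Varici et al. (2021) estimate intervention targets under interventional faithfulness conditions. Closest to our population argument, Li et al. (2024) identify a single shifted variable without knowing the causal order, and the preprint arXiv:2612.09795 studies identifiability for several. We therefore do not claim identifiability itself as new. Our contribution is an explicit rule, a uniform error bound for it, and a matching lower bound.

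We leave everything inside the layers to an adversary and randomize only the between-layer weights, in the spirit of smoothed analysis (Spielman and Teng, 2004). The outcome graph may contain exact cancellations, arbitrarily weak edges and large Markov blankets. An exposure may have any number of children. To our knowledge, no minimax rate was known in this setting.

Section 2 shows two ways in which separation criteria fail, one of which calls for a correction to the theorem of SC. Section 3 introduces the projection rule. Section 4 contains our main result, Theorem 4.7. Extensions are in Section 5, and proofs are in Appendix A.

## 2 Learning Edges Between Two Layers

### 2.1 Problem Formulation

Let $G$ be a DAG on exposures $X=(X_1,\dots,X_p)$ and outcomes $Y=(Y_1,\dots,Y_q)$, with no edge from an outcome to an exposure. The target is the set $H$ of edges from $X$ to $Y$. Write $\mathrm{ch}_k$ for the outcomes that are children of $X_k$, and $P_i$ for the outcomes that are parents of $Y_i$. As in Section 4 of SC, we use the linear model
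$$Y=BX+CY+\varepsilon,\qquad X\sim N(0,\Sigma_X),\qquad \varepsilon\sim N(0,\Omega).\tag{1}$$
Here $X$ and $\varepsilon$ are independent, and $\Sigma_X$ and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_q)$ are positive definite. Column $k$ of $B$ has support $\mathrm{ch}_k$, and row $i$ of $C$ has support $P_i$. Put
$$L=(I-C)^{-1},\qquad M=LB,\qquad \Psi=L\Omega L^\top .$$
Given $X$, the vector $Y$ has mean $MX$ and covariance $\Psi$. Thus $M$ and $\Psi$ are determined by the distribution.

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms, the last one entrywise for matrices. We equip $\mathbb R^q$ with the inner product $\langle a,b\rangle=a^\top\Psi b$ and its norm $\|\cdot\|$.

For an outcome $i$ and a set $T$ of other outcomes, let $a(i,T)$ be the unique vector $a$ supported on $T\cup\{i\}$ with
$$a_i=1,\qquad (\Psi a)_T=0.\tag{2}$$
The coefficient of $X_k$ in the regression of $Y_i$ on $(X,Y_T)$ is
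$$\beta_k(i,T)=a(i,T)^\top M_{\cdot k}.$$
It vanishes if and only if $X_k\perp\!\!\!\perp Y_i\mid X_{-k},Y_T$. Layering-adjacency-faithfulness (LAF) therefore means that $\beta_k(i,T)\ne0$ for all $k$, all $i\in\mathrm{ch}_k$ and all $T$. The conditional Markov blanket of SC is $\mathrm{cmb}(j)=\{i\ne j:(\Psi^{-1})_{ij}\ne0\}$.

### 2.2 Failure of Separation Criteria

In both examples below, $p=1$, and $X$ and the errors are standard normal.

**Example 2.1 (The blanket can be too small).** Let
$$Y_1=X+\varepsilon_1,\qquad Y_2=Y_1+\varepsilon_2,\qquad Y_3=2X+Y_1+Y_2+\varepsilon_3.$$
Then $M=(1,1,4)^\top$ and
$$\Psi=\begin{pmatrix}1&1&2\\1&2&3\\2&3&6\end{pmatrix},\qquad \Psi^{-1}=\begin{pmatrix}3&0&-1\\0&2&-1\\-1&-1&1\end{pmatrix}.$$
With $l<l'$ denoting the two outcomes other than $i$, the coefficients $\beta_1(i,T)$ are as follows.

| | $T=\varnothing$ | $\{l\}$ | $\{l'\}$ | $\{l,l'\}$ |
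|---|---|---|---|---|
| $i=1$ | $1$ | $1/2$ | $-1/3$ | $-1/3$ |
| $i=2$ | $1$ | $0$ | $-1$ | $-1$ |
| $i=3$ | $4$ | $2$ | $5/2$ | $2$ |

LAF holds. However, the only set that separates the non-adjacent pair $X,Y_2$ is $\{1\}$, while $\mathrm{cmb}(2)=\{3\}$.

Hence Theorem 3.5 of SC does not hold as stated. Its proof uses $P_j\subseteq\mathrm{cmb}(j)$, which LAF does not imply. A repair is to condition on all of $X_{-k}$ and to let $T$ range over a family known to contain $P_j$. The criterion is then valid for every Markov distribution satisfying LAF, by the local Markov property. The next failure cannot be repaired in this way.

**Example 2.2 (LAF can fail for every edge weight).** Let
$$Y_1=\varepsilon_1,\qquad Y_2=bX+Y_1+\varepsilon_2,\qquad Y_3=-Y_1+2Y_2+\varepsilon_3.$$
Then $M=(0,b,2b)^\top$, $\Psi_{23}=3$ and $\Psi_{33}=6$, so $\beta_1(2,\{3\})=0$ for every $b$. A rule that deletes an edge whenever it finds a separating set loses the only edge of $H$, however strong that edge is.

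## 3 Identifying Edges by Projection

In Example 2.2, the misleading vector $a(2,\{3\})=(0,1,-\tfrac12)$ is a linear combination of $a(1,\varnothing)=(1,0,0)$ and $a(3,\{1,2\})=(1,-2,1)$. The misleading independence thus adds nothing to the two genuine ones. This suggests working with the span of these vectors.

Call a family $\mathcal F$ of pairs $(i,T)$ *admissible* if it contains $(i,P_i)$ for every $i$. If $|P_i|\le d$ for all $i$, the pairs with $|T|\le d$ form such a family. If $P_i\subseteq\mathrm{cmb}(i)$ for all $i$, so do the pairs with $T\subseteq\mathrm{cmb}(i)$.

**Definition 3.1 (Self-weight).** Let $\mathcal I_k=\{(i,T)\in\mathcal F:\beta_k(i,T)=0\}$, and let $\mathcal N_k$ be the span of the vectors $a(i,T)$ with $(i,T)\in\mathcal I_k$. The *self-weight* $w_{kj}$ is the $j$th coordinate of the projection of the unit vector $e_j$ onto $\mathcal N_k$, taken orthogonally with respect to $\langle\cdot,\cdot\rangle$.

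Let $a^l$ denote row $l$ of $I-C$, written as a column, and define
$$x^{kj}=\sum_{l\in\mathrm{ch}_k}L_{jl}\,a^l,\qquad z^{kj}=\sum_{l\notin\mathrm{ch}_k}L_{jl}\,a^l .$$
These vectors depend on the support of $B$ but not on its values.

**Lemma 3.2.** *In model (1):*

1. *The vectors $a^1,\dots,a^q$ are orthogonal, $\|a^l\|^2=\omega_l$, and $a^l=a(l,P_l)$.*
2. *For every $a\in\mathbb R^q$, $\;a^\top M_{\cdot k}=\sum_{l\in\mathrm{ch}_k}B_{lk}\langle a,a^l\rangle/\omega_l$.*
3. *$e_j=x^{kj}+z^{kj}$. The $j$th coordinate of $z^{kj}$ is $0$ if $j\in\mathrm{ch}_k$ and $1$ otherwise.*

**Theorem 3.3.** *Fix any $\Sigma_X$, $C$, $\Omega$ and $H$. There are finitely many hyperplanes in the space of between-layer weights such that, for every $B$ outside them and every admissible $\mathcal F$,*
$$w_{kj}=\begin{cases}0,& X_k\to Y_j\in H,\\ 1,&\text{otherwise.}\end{cases}$$

We call such $B$ *generic*. In contrast to LAF, this condition excludes no within-layer parameter.

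One rule can cover both generic weights and the non-generic weights that satisfy LAF. Let $J_k$ be the set of outcomes $i$ with $(i,T)\in\mathcal I_k$ for some $T$. Start from $S=J_k^c$. While there is a pair $(i,T)\in\mathcal I_k$ with $i\notin S$ and $T\subseteq S$, add $i$ to $S$. If $S$ eventually contains all outcomes, report $J_k^c$. Otherwise report $\{j:w_{kj}=0\}$.

**Corollary 3.4.** *With an admissible $\mathcal F$, this rule reports $\mathrm{ch}_k$ whenever LAF holds or $B$ is generic.*

By Example 2.2, this hypothesis is strictly weaker than LAF.

## 4 Learning High-Dimensional DAGs Without Strong Faithfulness

Theorem 3.3 gives no error bound. The number of exceptional hyperplanes grows with $q$, and a span can change completely under a small perturbation of its generators. We stabilize the projection with an $\ell_1$ constraint, and then bound the probability that $B$ lies near a hyperplane that matters.

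Fix an integer $d\ge1$ and a constant $K\ge4$. We observe $n$ independent copies of $(X,Y)$, with sample second-moment matrix $\widehat\Sigma$. Put
$$\epsilon_n=\sqrt{\log\{n(p+q)\}/n}.$$

**Assumption 4.1 (Outcomes).** Each $P_i$ has at most $d$ elements. The eigenvalues of $\Psi$ lie in $[1/K,K]$. Each row of $L$ has $\ell_1$ norm at most $K$.

**Assumption 4.2 (Exposures).** Each $X_k$ has variance at most $K$. Each row of $\Sigma_X^{-1}$ and each row of $B$ has $\ell_1$ norm at most $K$.

**Assumption 4.3 (Between-layer weights).** After $\Sigma_X$, $C$, $\Omega$ and $H$ are fixed, the weights of the edges in $H$ are drawn once, independently, from densities bounded by $K$. Assumption 4.2 holds almost surely.

The densities are unknown and may differ between edges. The condition on $L$ holds, for instance, if every row of $C$ has $\ell_1$ norm at most $1-1/K$. Example 2.2 is covered with $K=9$. Strong faithfulness typically fails in this class even when $C=0$: among many more than $\sqrt n$ weights drawn uniformly from $[-1,1]$, some are likely to be far below $n^{-1/2}$.

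### 4.1 The Estimator

**Algorithm 1 (Learning between-layer edges by projection).** The inputs are $\widehat\Sigma$, $d$, $K$ and a threshold $\tau$.

1. *Regression.* For each $j$, let row $j$ of $\widehat M$ minimize $|\widehat\Sigma_{XY_j}-\widehat\Sigma_{XX}\theta|_\infty$ over $|\theta|_1\le K^2$. Let $\widehat\Psi$ be the sample second-moment matrix of $Y-\widehat MX$.
2. *Testing.* For all $(i,T)$ with $|T|\le d$, compute $\hat a(i,T)$ from (2) with $\widehat\Psi$ in place of $\Psi$, skipping singular systems. Let $\widehat{\mathcal I}_k$ consist of the pairs with $|\hat a(i,T)^\top\widehat M_{\cdot k}|\le\tau$.
3. *Projection.* For each $(k,j)$, let $\hat z$ minimize $(e_j-z)^\top\widehat\Psi(e_j-z)$ over
$$z=\sum_{(i,T)\in\widehat{\mathcal I}_k}\theta_{iT}\,\hat a(i,T),\qquad |\theta|_1\le K .$$
Put $X_k\to Y_j$ in $\widehat H$ if and only if $\hat z_j<1/2$.

Step 1 is a constrained form of the Dantzig selector (Candès and Tao, 2007). Step 3 is a convex quadratic program in $O(q^{d+1})$ variables, so the running time is polynomial for fixed $d$.

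The algorithm does not need every test to be correct. The following quantity measures what it does need.

**Definition 4.4 (Local margin).** Let $\eta=1/(32K^2)$. A pair $(i,T)$ with $|T|\le d$ is *relevant* to $(k,j)$ if $|\langle x^{kj},a(i,T)\rangle|>\eta$. The *local margin* $\lambda_{kj}$ is the minimum of $|\beta_k(i,T)|$ over relevant pairs, and is $\infty$ if there are none.

**Proposition 4.5.** *There are constants $c_0,c_1>0$, depending only on $d$ and $K$, with the following property. Let $B$ be fixed, let Assumptions 4.1 and 4.2 hold, and suppose $\epsilon_n\le c_0$ and $\tau=c_1\epsilon_n$. Then, with probability at least $1-1/\{n(p+q)^2\}$, Algorithm 1 correctly classifies every pair $(k,j)$ with $\lambda_{kj}>2\tau$.*

This includes exact recovery under the condition of SC. The partial correlation of $X_k$ and $Y_i$ given $(X_{-k},Y_T)$ equals $\beta_k(i,T)$ times a ratio of conditional standard deviations, and that ratio is at most $K$. For generic $B$, Lemma 3.2 shows that relevant pairs have $\beta_k(i,T)\neq0$. So if $B$ is generic and all nonzero partial correlations of this form exceed $2K\tau$, then $\widehat H=H$ with the stated probability, whether or not LAF holds.

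### 4.2 The Minimax Rate

For $0<u\le1$, define
$$r(u)=\min_{0\le t\le d}\big(q^{\,d-t}u\big)^{1/3^t},$$
where $t$ ranges over integers. Note that $u\le r(u)\le u^{1/3^d}$ for every $q$.

**Lemma 4.6.** *Under Assumptions 4.1–4.3, there is $c_2=c_2(d,K)$ such that*
$$\mathbb P(\lambda_{kj}\le u)\le c_2\,r(u)\qquad\text{for all } k,\ j \text{ and } 0<u\le1.$$
*Moreover, for each $k$, at most $c_2|\mathrm{ch}_k|$ outcomes $j$ have any relevant pair.*

A *model* consists of $\Sigma_X$, $C$, $\Omega$, $H$ and the densities of the weights. Let $\mathfrak M$ be the class of models satisfying Assumptions 4.1–4.3. Define the minimax risk
$$\mathcal R_n=\inf_{\widetilde H}\ \sup_{\mathfrak M}\ \max_{k,j}\ \mathbb P\big\{(X_k\to Y_j)\in\widetilde H\,\triangle\,H\big\}.$$
The infimum is over all estimators, and the probability is over the weights and the sample. We can now state our main result.

**Theorem 4.7.** *There are positive constants $c_3$, $c_4$ and $n_0$, depending only on $d$ and $K$, such that the following hold.*

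*(a) If $\epsilon_n\le c_0$, then in every model of $\mathfrak M$, Algorithm 1 with $\tau=c_1\epsilon_n$ satisfies*
$$\max_{k,j}\mathbb P\big\{(X_k\to Y_j)\in\widehat H\triangle H\big\}\le c_3\,r(\epsilon_n),\qquad \mathbb E\,|\widehat H\triangle H|\le c_3\,(|H|+1)\,r(\epsilon_n).$$

*(b) If $n\ge n_0$, $p\ge1$ and $q\ge d+1$, then*
$$\mathcal R_n\ge c_4\,r\big(\sqrt{\log n/n}\big).$$
*This remains true if $\mathfrak M$ is restricted to models that are almost surely faithful to $G$.*

*In particular, $\mathcal R_n\asymp r(\sqrt{\log n/n})$ when $q>d$ and $\log(p+q)=O(\log n)$.*

By part (a), the expected number of errors is a vanishing fraction of $|H|+1$ as soon as $\log(p+q)=o(n)$. This holds uniformly over the within-layer parameters.

The theorem also gives the price of not knowing the outcome graph. If the sets $P_j$ were known, thresholding the estimate of $\beta_k(j,P_j)=B_{jk}$ would have risk $O(\epsilon_n)$. For bounded $q$, the partial ordering alone achieves the same order. As $q$ grows, the rate passes through $d+1$ regimes, and for $q\ge n^{1/3}$ it is
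$$(\log n/n)^{1/(2\cdot3^d)}.$$
In this last regime, error probability $\delta$ requires $\delta^{-2\cdot3^d}$ observations, up to a logarithmic factor. Part (b) shows that no method avoids the doubly exponential dependence on $d$.

The exponent has a simple source. Bounded eigenvalues allow about $s^{-2}$ outcomes to have correlation of order $s$ with a given residual. Conditioning on a well-chosen one can reduce a coefficient from size $s$ to size $s^3$, and a conditioning set of size $d$ can repeat this $d$ times.

## 5 Extensions and Other Considerations

### 5.1 Multiple Layers

For layers $V_1\prec\dots\prec V_m$, apply Algorithm 1 with exposures $V_1\cup\dots\cup V_{\ell-1}$ and outcomes $V_\ell$, for each $\ell\ge2$. The marginal distribution of the first $\ell$ layers has the form (1). Suppose all between-layer weights are independent and each of these two-layer problems satisfies Assumptions 4.1–4.3 almost surely. Conditioning on the weights among the earlier layers then gives the bounds of Theorem 4.7(a) for the edges into $V_\ell$.

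### 5.2 Non-Gaussian Errors

The proofs of Proposition 4.5 and Theorem 4.7(a) use normality only to bound $|\widehat\Sigma-\Sigma|_\infty$, where $\Sigma$ is the covariance of $(X,Y)$. Both results therefore hold for centered linear models whose coordinates have uniformly bounded sub-Gaussian norms. The constants then depend also on that bound.

## 6 Discussion

In linear models, the faithfulness conditions of SC can be replaced by variation in the between-layer weights alone, and the resulting error rate can be determined up to constants. The key step is to combine the tests through a projection, so that a single misleading independence does not delete an edge.

The results have limits. The projection rule relies on linearity, and for general distributions we offer only the repair in Section 2.2. The constants depend on $d$ and $K$, which the algorithm takes as inputs. The two bounds in Theorem 4.7 differ in their logarithmic terms when $p+q$ is superpolynomial in $n$. Finally, the lower bound concerns the worst pair, and we do not know whether the bound on $\mathbb E|\widehat H\triangle H|$ is sharp.

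## Appendix A: Proofs

### A.1 Proofs of Results in Section 3

**Proof of Lemma 3.2.** From $\Psi(I-C)^\top=L\Omega$ we get
$$\Psi a^l=\omega_lL_{\cdot l}.\tag{3}$$
Multiplying by $I-C$ gives $\langle a^i,a^l\rangle=\omega_l\mathbf 1\{i=l\}$. The entry $L_{il}$ vanishes unless $i=l$ or $i$ is a descendant of $l$. Hence $(\Psi a^l)_{P_l}=0$, so $a^l=a(l,P_l)$. This proves part 1.

Part 2 follows from (3) and $M_{\cdot k}=\sum_{l\in\mathrm{ch}_k}B_{lk}L_{\cdot l}$.

For part 3, row $j$ of the identity $L(I-C)=I$ reads $e_j=\sum_lL_{jl}a^l$. If $l\ne j$ and $L_{jl}a^l_j\ne0$, then $j$ is both a descendant and a parent of $l$, which is impossible. Since $L_{jj}a^j_j=1$, the claim follows. ∎

**Proof of Theorem 3.3.** By Lemma 3.2(2), each $\beta_k(i,T)$ is a linear form in the between-layer weights, with coefficients that do not depend on those weights. Exclude the kernels of the forms that are not identically zero.

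For every remaining $B$, $\beta_k(i,T)=0$ implies that $a(i,T)$ is orthogonal to $a^l$ for all $l\in\mathrm{ch}_k$. Hence $\mathcal N_k\subseteq\mathrm{span}\{a^l:l\notin\mathrm{ch}_k\}$. Conversely, if $l\notin\mathrm{ch}_k$, then $\beta_k(l,P_l)=B_{lk}=0$, and admissibility gives $a^l\in\mathcal N_k$. The two spaces are therefore equal, and the projection of $e_j$ is $z^{kj}$. Lemma 3.2(3) completes the proof. ∎

**Proof of Corollary 3.4.** Admissibility always gives $J_k\supseteq\mathrm{ch}_k^c$. Under LAF, equality holds. The pairs $(i,P_i)$, taken in a causal order, then show that $S$ exhausts the outcomes, so the report is correct.

Now let $B$ be generic. If $S$ exhausts the outcomes, the $|J_k|$ vectors $a(i,T)$ that were used are triangular with unit diagonal in the order of addition. They are thus linearly independent. They lie in $\mathcal N_k$, which has dimension $q-|\mathrm{ch}_k|$, so $J_k=\mathrm{ch}_k^c$. If $S$ does not exhaust the outcomes, Theorem 3.3 applies. ∎

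### A.2 Proofs of the Upper Bounds in Section 4

Constants implied by $O(\cdot)$ depend only on $d$ and $K$. We use two consequences of the eigenvalue bounds. First,
$$\|v\|^2\le K\quad\Longrightarrow\quad |v|_2\le K\ \text{ and }\ |\Psi v|_2\le K.\tag{4}$$
This applies to $a(i,T)$ and $x^{kj}$, since they are orthogonal projections of $e_i$ and $e_j$. For the same reason, $\omega_l\le K$. Second, if $h$ is supported on a set $T$ with $|T|\le d$, then
$$|h|_1\le\sqrt d\,|h|_2\le dK\,|(\Psi h)_T|_\infty.\tag{5}$$
We also note that each row of $M=LB$ has $\ell_1$ norm at most $K^2$.

**Proof of Proposition 4.5.**

*Step 1: regression.* All variances are $O(1)$. Let $\Delta=|\widehat\Sigma-\Sigma|_\infty$. Bernstein's inequality and a union bound give $\Delta=O(\epsilon_n)$ with probability at least $1-1/\{n(p+q)^2\}$. We work on this event.

Let $m_j$ and $\hat m_j$ denote row $j$ of $M$ and $\widehat M$. For $|\theta|_1\le K^2$,
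$$\big|\widehat\Sigma_{XY_j}-\widehat\Sigma_{XX}\theta-\Sigma_X(m_j-\theta)\big|_\infty\le2K^2\Delta .$$
Since $m_j$ is feasible, $|\Sigma_X(\hat m_j-m_j)|_\infty\le4K^2\Delta$. Assumption 4.2 then gives $|\widehat M-M|_\infty\le4K^3\Delta$.

Next, $\widehat\Psi_{jl}=v_j^\top\widehat\Sigma v_l$, where $v_j=(-\hat m_j,e_j)$ satisfies $|v_j|_1\le2K^2$. Also,
$$v_j^\top\Sigma v_l=\Psi_{jl}+(\hat m_j-m_j)^\top\Sigma_X(\hat m_l-m_l).$$
It follows that $|\widehat\Psi-\Psi|_\infty\le12K^4\Delta$.

*Step 2: testing.* If $c_0$ is small, every $\widehat\Psi_{TT}$ with $|T|\le d$ has eigenvalues at least $1/(2K)$. Write $a=a(i,T)$ and $\hat a=\hat a(i,T)$. Their difference is supported on $T$, and
$$\widehat\Psi_{TT}(\hat a-a)_T=-\big((\widehat\Psi-\Psi)a\big)_T.$$
Hence, uniformly in $(i,T)$ and $k$,
$$|\hat a-a|_1=O(\epsilon_n),\qquad |\hat a^\top\widehat M_{\cdot k}-\beta_k(i,T)|=O(\epsilon_n).$$
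Choose $c_1\ge1$ so that the second error is at most $\tau$, and require $c_0\le1/(2c_1)$. Then $\widehat{\mathcal I}_k$ contains $(l,P_l)$ for every $l\notin\mathrm{ch}_k$, and each of its members has $|\beta_k(i,T)|\le2\tau$.

*Step 3: projection.* Fix $(k,j)$ with $\lambda_{kj}>2\tau$, and write $x=x^{kj}$ and $z^*=z^{kj}$. No member of $\widehat{\mathcal I}_k$ is relevant. Let $\tilde z$ be obtained from $\hat z$ by replacing each $\hat a(i,T)$ with $a(i,T)$. Then
$$|\langle x,\tilde z\rangle|\le K\eta,\qquad |\tilde z-\hat z|_1=O(\epsilon_n).$$

The vector $\sum_{l\notin\mathrm{ch}_k}L_{jl}\hat a(l,P_l)$ is feasible, and its $\ell_1$ distance from $z^*$ is $O(\epsilon_n)$. All these vectors have $\ell_1$ norm $O(1)$. Optimality of $\hat z$ therefore gives
$$\|e_j-\tilde z\|^2\le\|e_j-z^*\|^2+O(\epsilon_n)=\|x\|^2+O(\epsilon_n).$$
Since $\langle x,z^*\rangle=0$, the left side equals $\|x\|^2+\|z^*-\tilde z\|^2-2\langle x,\tilde z\rangle$. Thus
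$$|\tilde z_j-z^*_j|^2\le K\|\tilde z-z^*\|^2\le2K^2\eta+O(\epsilon_n)=\tfrac1{16}+O(\epsilon_n).$$
For small $c_0$ this gives $|\hat z_j-z^*_j|<1/2$. By Lemma 3.2(3), the pair is classified correctly. ∎

The next proof and the lower bound use the same scales. Given $0<u\le1$, define
$$s_d=u,\qquad s_{t-1}=\min\{qs_t,\ s_t^{1/3}\}\quad(t=d,\dots,1).\tag{6}$$
Then $u=s_d\le\dots\le s_0\le1$. Checking the two cases of the minimum gives
$$R_t:=s_{t-1}/s_t=\min\{q,\ s_{t-1}^{-2}\}.\tag{7}$$
The maps $s\mapsto qs$ and $s\mapsto s^{1/3}$ are increasing, so $s_0$ is the minimum over all their $d$-fold compositions, evaluated at $u$. Since $(qs)^{1/3}\le qs^{1/3}$, the minimum is attained with all multiplications performed first. Hence $s_0=r(u)$.

**Proof of Lemma 4.6.** Fix $(k,j)$ and write $x=x^{kj}$. Relevance does not depend on the weights.

*Step 1: only $O(1)$ outcomes $i$ occur as the first entry of a relevant pair.* Put $A=(d+1)K$, which bounds $|a(i,T)|_1$, and let $\gamma=\eta/\{A(1+dK^2)\}$. Form a graph by joining outcomes $l$ and $l'$ when $|\Psi_{ll'}|>\gamma$. Let $W=\{l:|(\Psi x)_l|>\gamma\}$. By (4), both $|W|$ and the degrees of this graph are at most $K^2/\gamma^2$.

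Let $a=a(i,T)$ with $|T|\le d$. Let $D$ be the component of $i$ in the subgraph induced on $T\cup\{i\}$, and put $D'=T\setminus D$. By (2),
$$\Psi_{D'D'}a_{D'}=-\Psi_{D'D}a_D.$$
The entries on the right are at most $\gamma A$ in absolute value, so (5) gives $|a_{D'}|_1\le dK\gamma A$. If $D\cap W=\varnothing$, then
$$|\langle x,a\rangle|\le\gamma|a_D|_1+K|a_{D'}|_1\le\gamma A(1+dK^2)=\eta .$$
Hence, in a relevant pair, $i$ lies within graph distance $d$ of $W$. There are $O(1)$ such outcomes. Fix one of them.

*Step 2: a deterministic family of conditioning sets.* We grow sets greedily, as in orthogonal matching pursuit (see Tropp, 2004), with the thresholds (6). Let $\mathcal S_0=\{\varnothing\}$, and for $1\le t\le d$ let
$$\mathcal S_t=\big\{S\cup\{l\}:\ S\in\mathcal S_{t-1},\ l\notin S\cup\{i\},\ |(\Psi a(i,S))_l|>s_{t-1}\big\}.$$
By (4) and (7), each $S\in\mathcal S_{t-1}$ has at most $\min\{q,K^2s_{t-1}^{-2}\}\le K^2R_t$ extensions. Therefore
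$$|\mathcal S_t|\le K^{2t}s_0/s_t.\tag{8}$$

Given $T$ with $|T|\le d$, start from $\varnothing$ and make such extensions within $T$ for as long as possible. This ends at some $S\in\mathcal S_t$ with $S\subseteq T$, $t\le d$, and $|(\Psi a(i,S))_T|_\infty\le s_t$. The vector $h=a(i,S)-a(i,T)$ is supported on $T$ and satisfies $(\Psi h)_T=(\Psi a(i,S))_T$. By (5), $|h|_1\le dKs_t$. Consequently,
$$|\beta_k(i,S)-\beta_k(i,T)|\le dK^3s_t,\qquad |\langle x,h\rangle|\le dK^2s_0 .$$

We may assume $dK^2s_0\le\eta/2$, since otherwise the probability bound holds by enlarging $c_2$. If $(i,T)$ is relevant and $|\beta_k(i,T)|\le u$, it follows that some $t$ and $S\in\mathcal S_t$ satisfy
$$|\langle x,a(i,S)\rangle|\ge\eta/2,\qquad |\beta_k(i,S)|\le(1+dK^3)s_t.\tag{9}$$

*Step 3: anti-concentration.* Fix $S\in\mathcal S_t$ satisfying the first inequality in (9), and let $a=a(i,S)$. We have $\langle x,a\rangle=\sum_{l\in\mathrm{ch}_k}L_{jl}\langle a^l,a\rangle$. Hence some $l\in\mathrm{ch}_k$ satisfies $|\langle a,a^l\rangle|/\omega_l\ge\eta/(2K^2)$. By Lemma 3.2(2), this is the magnitude of the coefficient of $B_{lk}$ in $\beta_k(i,S)$. Conditioning on the other weights gives
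$$\mathbb P\{|\beta_k(i,S)|\le v\}\le4K^3v/\eta\qquad(v>0).$$
So (9) has probability $O(s_t)$ for this $S$. Summing over $S$ with (8), then over $t$, and then over the $O(1)$ choices of $i$ yields $\mathbb P(\lambda_{kj}\le u)=O(s_0)=O(r(u))$.

*Step 4: counting outcomes.* Since $\|a(i,T)\|^2\le K$, a relevant pair can exist only if $\|x^{kj}\|^2>\eta^2/K$. The squared operator norm of $L\Omega^{1/2}$ is at most $K$, so
$$\sum_j\|x^{kj}\|^2=\sum_{l\in\mathrm{ch}_k}\omega_l\sum_jL_{jl}^2\le K|\mathrm{ch}_k|.$$
At most $K^2|\mathrm{ch}_k|/\eta^2$ outcomes therefore have a relevant pair. ∎

**Proof of Theorem 4.7(a).** Apply Proposition 4.5 conditionally on $B$. Outside an event of probability $1/\{n(p+q)^2\}$, a pair is misclassified only if $\lambda_{kj}\le2\tau$. By Lemma 4.6, this has probability at most $c_2r(2c_1\epsilon_n)\le2c_1c_2\,r(\epsilon_n)$. It has probability zero for all but $c_2|H|$ pairs.

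The exceptional event contributes at most $pq/\{n(p+q)^2\}\le1/n\le r(\epsilon_n)$ to the expected number of errors. Both bounds follow. ∎

### A.3 Proof of the Lower Bound in Section 4

**Proof of Theorem 4.7(b).** Put $\alpha=3^{-d}/4$ and $u=\sqrt{\alpha\log n/n}$, and define $s_t$ and $R_t$ by (6) and (7). Throughout, $n$ is large in terms of $d$ only. Then $u\le n^{-1/4}$, so $s_0\le u^{4\alpha}\le n^{-\alpha}$.

*Step 1: a common covariance.* Take an outcome labelled $0$ and disjoint groups $G_1,\dots,G_d$ of further outcomes, of sizes
$$N_t=\max\{1,\lfloor R_t/(2d)\rfloor\}.$$
Then $R_t/(4d)\le N_t\le R_t$ and $\sum_tN_t\le\max\{d,q/2\}\le q-1$, so enough outcomes are available. We use one exposure $X\sim N(0,1)$. All unused variables are isolated and standard normal, and we omit them.

For $i\in G_t$, put $\sigma_i=s_{t-1}$. Let $\Psi$ be the covariance of
$$\widetilde Y_0=\xi_0,\qquad \widetilde Y_i=\sigma_i\xi_0+\xi_i\quad(i\neq0),$$
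where the $\xi$'s are independent standard normals. By (7), $\sum_i\sigma_i^2\le ds_0^2+1/2\le3/4$. The map $\xi\mapsto\widetilde Y$ and its inverse thus have operator norm less than $2$, and the eigenvalues of $\Psi$ lie in $(1/4,4)$.

All the models below have this $\Psi$. Set $\nu_0=M_0$ and $\nu_i=M_i-\sigma_iM_0$. The law of an observation depends only on $\nu$, through
$$Y_0=\nu_0X+\xi_0,\qquad Y_i-\sigma_iY_0=\nu_iX+\xi_i.\tag{10}$$

*Step 2: a model with the edge $X\to Y_0$.* Use the edges $Y_0\to Y_i$ with weights $\sigma_i$ and unit error variances. Make $Y_0$ and all the $Y_i$ children of $X$, with independent weights uniform on $[-1,1]$. Then $\nu=B$, and the model belongs to $\mathfrak M$. Call its law $\mathbb P_0$.

*Step 3: models without that edge.* Let $T=(i_1,\dots,i_d)\in G_1\times\dots\times G_d$. By (7), the number $N$ of such choices satisfies
$$N=\prod_tN_t\le s_0/u.$$
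Put a complete DAG on $(i_1,\dots,i_d,0)$, in this order, with coefficients and error variances given by successive regressions under $\Psi$. Keep $Y_0\to Y_i$ for the other $i$. This DAG has in-degree $d$ and reproduces $\Psi$.

Make every outcome in the groups a child of $X$, but not $Y_0$. The weights are independent, uniform on $[-2,2]$ for $i\in T$ and uniform on $[-1,1]$ for the other $i$.

As $n\to\infty$, the block of $\Psi$ on $T\cup\{0\}$ tends to the identity, uniformly in $q$ and $T$. So does the corresponding block of $L$. Each remaining row of $L$ is $e_i^\top+\sigma_iL_{0\cdot}$. Hence all rows of $L$ have $\ell_1$ norm at most $2$, and the model belongs to $\mathfrak M$. Call its law $\mathbb P_T$.

The regression coefficient of $\widetilde Y_0$ on $\widetilde Y_T$ is $g=\sigma_T/(1+|\sigma_T|_2^2)$. Since $X$ is not a parent of $Y_0$, we have $M_0=g^\top M_T$. Substituting $M_T=\nu_T+\sigma_TM_0$ gives
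$$\nu_0=\sigma_T^\top\nu_T=\sum_{t=1}^ds_{t-1}\nu_{i_t}.\tag{11}$$

For the other outcomes, $\nu_i=B_i$. On $T$, $\nu_T=(I-\sigma_Tg^\top)L_{TT}B_T$, and this matrix tends to the identity. So on $[-1,1]^d$, the density of $\nu_T$ is at least $2^{-d-1}$ times the uniform density on that cube.

Define $\mathbb Q$ by drawing the $\nu_i$, $i\ne0$, independently and uniformly from $[-1,1]$, drawing $T$ uniformly, setting $\nu_0$ by (11), and sampling from (10). We have shown that
$$\frac1N\sum_T\mathbb P_T\ \ge\ 2^{-d-1}\,\mathbb Q.\tag{12}$$

*Step 4: reduction to one statistic.* Condition on $(\nu_i)_{i\ne0}$ and on the sampled values $X^{(1)},\dots,X^{(n)}$. These have the same joint law under $\mathbb P_0$ and $\mathbb Q$. Let
$$V=\sum_m(X^{(m)})^2,\qquad Z=V^{-1}\sum_mX^{(m)}Y_0^{(m)}.$$
Given $\nu_0$, we have $Z\sim N(\nu_0,1/V)$. The residuals $Y_0^{(m)}-ZX^{(m)}$ and the variables $Y_i^{(m)}-\sigma_iY_0^{(m)}$ are conditionally independent of $Z$, with the same law under both measures.

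Let $f_0$ and $f_1$ be the conditional densities of $Z$ under $\mathbb P_0$ and $\mathbb Q$. For any test between these measures, the two error probabilities sum to at least $\mathbb E\int\min(f_0,f_1)$. By (12), every estimator therefore misclassifies $X\to Y_0$, in one of our models, with probability at least
$$2^{-d-2}\,\mathbb E\int\min(f_0,f_1).\tag{13}$$

The event $n/2\le V\le2n$ has probability at least $1/2$ and is independent of $\nu$. On this event, $f_0(z)\ge1/4$ for $|z|\le s_0$. Call $z$ *covered* if $|z-\sigma_T^\top\nu_T|\le u$ for some $T$. For covered $z$, the term of that $T$ in the mixture $f_1$ gives
$$f_1(z)\ge\frac1N\sqrt{\frac n{4\pi}}\,e^{-nu^2}\ge\frac{n^{-\alpha}}{s_0}\sqrt{\frac{\alpha\log n}{4\pi}}\ge1 .$$

*Step 5: coverage.* Fix $z_0$ with $|z_0|\le s_0$. Suppose $z_{t-1}$ has been determined from the first $t-1$ groups and satisfies $|z_{t-1}|\le s_{t-1}$. Independently for each $i\in G_t$, the event $|z_{t-1}-s_{t-1}\nu_i|\le s_t$ has conditional probability at least $1/(2R_t)$. It therefore occurs for some $i_t\in G_t$ with conditional probability at least
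$$1-e^{-N_t/(2R_t)}\ge1-e^{-1/(8d)}.$$
In that case take the first such $i_t$ and set $z_t=z_{t-1}-s_{t-1}\nu_{i_t}$. If all $d$ steps succeed, then $|z_d|\le u$ and $z_0$ is covered.

Integrating over $z_0\in[-s_0,s_0]$ gives
$$\mathbb E\int\min(f_0,f_1)\ge\frac14\big(1-e^{-1/(8d)}\big)^d s_0 .$$
Finally, $s_0=r(u)\ge\sqrt\alpha\,r(\sqrt{\log n/n})$. Together with (13), this proves the lower bound.

*Step 6: faithful models.* For a fixed DAG, the unfaithful linear Gaussian parameters form a null set (Spirtes et al., 2000). By Fubini's theorem, the within-layer parameters of each model above can be perturbed by an arbitrarily small amount, keeping the same DAG, so that faithfulness holds for almost every $B$. The norm and eigenvalue bounds were strict, so they are preserved. For fixed $n$ there are finitely many models, and their sampling laws change arbitrarily little in total variation. The bound thus persists after halving $c_4$. ∎
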